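\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}

\title{\LARGE \bf Safety under Cooperative Swerving on $k$ Lanes Is Decided\\ by $k+1$ Vehicles at a Time, up to Constant Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which traffic states can be kept free of collisions when any vehicle may brake hard at any time, while only comfortable braking can be demanded in response. The road is straight and fits $k$ vehicles abreast. The vehicles are particles or kinematic bicycles, and they steer cooperatively, also while braking. We show that there is essentially one obstruction: $k+1$ vehicles whose reachable positions under braking come pairwise close within a short time window. With one choice of distance and window, this obstruction defeats every protocol. With a larger choice, its absence lets an explicit passing rule keep all vehicles safe from suitable initial lanes. Neither choice depends on the speeds or on the number of vehicles, and both tests take polynomial time. The larger distance far exceeds braking distances at road speeds. However, no margin is needed when all speeds lie within a factor $\sqrt{B/b}$ of each other, where $B$ and $b$ are the hard and comfortable decelerations. Such a state is safe from suitable initial lanes if and only if no $k+1$ vehicles pairwise violate the Responsibility-Sensitive Safety distance.
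\end{abstract}

\section{Introduction}

A formal safety argument for autonomous driving names a set of traffic states, together with a response that prevents collisions from each of them. Every state left out of this set is one that the vehicles must avoid, at a cost in progress and road space. It is therefore important to know the largest set for which any such argument is possible.

For a single lane, the Responsibility-Sensitive Safety (RSS) framework \cite{rss} gives the answer as a condition on pairs of vehicles. De Iaco, Smith and Czarnecki \cite{dsc} showed that more states are safe once vehicles may swerve. They considered a line of vehicles beside a free lane, and obtained a sufficient following distance that depends on two vehicles ahead instead of one.

Their work leads to a general question. Which states are safe when all lanes are occupied, speeds are arbitrary, and vehicles may swerve any number of times? One swerve can force another, and two vehicles travelling side by side cannot exchange lanes. Constraints can thus spread through arbitrarily long chains of vehicles. RSS was designed around pairwise checks precisely to avoid such global reasoning \cite[Remark 1]{rss}.

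This paper shows that, up to constant margins, long chains create no new obstruction. On $k$ lanes it is enough to examine $k+1$ vehicles at a time. For two lanes, this is the number of vehicles that appears in the rule of \cite{dsc}.

\subsection{Contributions}

Throughout, the road is straight and all vehicles follow a common steering protocol, even during a hard brake. The protocol knows their states exactly, after a reaction delay.

The first contribution is an online steering rule that needs no control over speed (Theorem~\ref{thm:rule}). From suitable initial lanes, it avoids all collisions unless some $k+1$ vehicles come pairwise within a constant distance $R$ in a window of two swerve times and one reaction time. With smaller constants, the same event defeats all steering (Theorem~\ref{thm:crowd}). For particles, the longitudinal motions are arbitrary within the acceleration limits. For bicycles, a vehicle that falls below a threshold speed must stop within a bounded distance, and we show that this hypothesis cannot simply be dropped.

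The second contribution is the resulting description of the safe states, for both models and all speeds (Theorem~\ref{thm:states}). A necessary and a sufficient condition have the same form and differ only in two constants. The sufficient condition is also enforced for all time by a supervisor that orders vehicles to brake (Theorem~\ref{thm:supervisor}).

Our value of $R$ is very large, so these sufficient conditions describe the structure of the safe set rather than usable road distances. The third contribution has no margins. It is a sufficient condition that is also necessary when speeds differ by at most a factor $\sqrt{B/b}$, which is $2$ for the parameters of \cite{dsc} (Theorem~\ref{thm:exact}).

\subsection{Related Work}

The closest work is \cite{dsc}, from which we take the question and the use of bounding rectangles for rotating vehicles. Its lower bound concerns a single swerve around one vehicle. It also assumes that braking and swerving never overlap, whereas we permit the overlap both as a hazard and as a response.

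The two-vehicle RSS distance has been refined \cite{koopman}, and has been formally proved safe and optimal \cite{strauss}. Safety proofs for arbitrarily many vehicles on several lanes exist for particular protocols \cite{loos,hilscher,cai}. Hamilton--Jacobi reachability gives maximal safe sets, but at a cost exponential in the number of vehicles. Chen, Shih and Tomlin \cite{chen} combine pairwise solutions into a guarantee for three vehicles. We know of no earlier two-sided description of the multi-lane safe set whose margins are uniform in the speeds and the number of vehicles.

There is a topological analogue. Alpert, Kahle and MacPherson \cite[Theorem 3.3]{akm} show that the configurations of points in a strip with no $k+1$ on one cross-section deformation retract onto the configurations of disks that fit $k$ abreast. Their retraction also moves points along the strip and involves no dynamics. Lane changing on a grid \cite{petig} and colourings of moving intervals \cite{deberg} have been studied with other objectives.

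We use several classical ideas: colouring by longest paths \cite{roy,gallai}, the partial order on non-crossing curves \cite{gru}, Dilworth's theorem \cite{dilworth}, and the flatness of the bicycle model \cite{fliess}.

\section{Preliminaries}

\subsection{Responsibility-Sensitive Safety (RSS)}

There are $N$ vehicles. Vehicle $i$ has longitudinal position $x_i$ and speed $v_i=\dot x_i$, where
\begin{equation}
v_i\ge 0,\qquad -B\le \ddot x_i\le a .
\label{eq:long}
\end{equation}
The comfortable deceleration is $b$ and the reaction time is $\rho$. We assume $0<a\le B$ and $0<b\le B$. Relative accelerations are bounded by $A=a+B$.

Each vehicle is enclosed in an axis-aligned envelope of length $\ell$ and width $\omega$. Writing $y_i$ for lateral position, two vehicles \emph{collide} if $|x_i-x_j|<\ell$ and $|y_i-y_j|<\omega$. The road confines $y_i$ to $[0,Y]$, where
\begin{equation}
(k-1)\omega\le Y<k\omega,\qquad k\ge2 .
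\end{equation}
Thus $k$ is the number of envelopes that fit abreast. \emph{Lane} $c\in\{1,\dots,k\}$ is the line $y=(c-1)Y/(k-1)$, and higher lanes lie to the left. Distinct lanes are at least $\omega$ apart.

The RSS distance \cite[Lemma 2]{rss} for a rear speed $v$ and a front speed $v'$ is
\begin{equation}
d(v,v')=\Bigl[v\rho+\frac{a\rho^2}{2}+\frac{(v+a\rho)^2}{2b}-\frac{v'^2}{2B}\Bigr]_+ .
\label{eq:rss}
\end{equation}
Two vehicles with $x_i\le x_j$ \emph{violate} this distance if $x_j-x_i<\ell+d(v_i,v_j)$. We use this term whatever their lanes.

\begin{definition}
Let $\lo_i(t)$ be the position of vehicle $i$ if it brakes at rate $B$ from time $0$ until at rest. Let $\hi_i(t)$ be its position if it accelerates at rate $a$ until time $\rho$, and then brakes at rate $b$ until at rest. The pair $(\lo_i,\hi_i)$ is its \emph{fan}.
\end{definition}

A vehicle that brakes at a rate of at least $b$ from time $\rho$ onward stays between these two curves.

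\subsection{Vehicle Models}

In the \emph{particle model}, the lateral input satisfies $|\ddot y|\le a_{\rm lat}$. In the \emph{bicycle model}, $(x,y)$ is the centre of the rear axle and
\begin{equation}
\dot x=\bar v\cos\theta,\quad \dot y=\bar v\sin\theta,\quad \dot\theta=\bar v\tan(\delta)/L .
\end{equation}
The constraints are $|\delta|\le\delta_{\max}$, $|\bar v\dot\theta|\le a_{\rm lat}$ and $|\theta|\le\theta_{\max}<\pi/2$. The envelope contains the chassis at all these yaw angles. As in RSS, the limits \eqref{eq:long} refer to the direction of the road.

For a bicycle, $\bar v\dot\theta=\ddot y\cos\theta-\ddot x\sin\theta$. Hence in both models $|\ddot y|$ is bounded by a constant $\Lambda$. A vehicle that stays on the road must then satisfy
\begin{equation}
|\dot y|\le\nu:=\sqrt{2\Lambda Y}.
\label{eq:nu}
\end{equation}

We use only one manoeuvre. Fix $h\ge\rho$ with $4Y/h^2<a_{\rm lat}$. A \emph{swerve} from $y_0$ to $y_1$ is the motion $y=(1-\sigma)y_0+\sigma y_1$, where $\sigma$ rises from $0$ to $1$ in time $h$, with $\ddot\sigma=4/h^2$ in the first half and $\ddot\sigma=-4/h^2$ in the second. A particle can always swerve. For bicycles, fix $v_0>Bh$ so large that
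\begin{gather}
\vartheta:=\frac{2Y}{h(v_0-Bh/2)}\le\tan\theta_{\max},\nonumber\\
\frac{4Y}{h^2}+B\vartheta\le a_{\rm lat},\qquad
\frac{La_{\rm lat}}{(v_0-Bh)^2}\le\tan\delta_{\max}.
\label{eq:v0}
\end{gather}

\begin{lemma}\label{lem:swerve}
A bicycle with zero yaw and speed at least $v_0$ can swerve between any two lanes under any motion satisfying \eqref{eq:long}, and it finishes with zero yaw.
\end{lemma}
\begin{proof}
At time $t$ into the swerve, $\dot x\ge v_0-Bt$ and $|\dot y|\le 4Y\min(t,h-t)/h^2$. Since $v_0>Bh$, the ratio of the second bound to the first is largest at $t=h/2$. So $\theta=\arctan(\dot y/\dot x)$ satisfies $|\tan\theta|\le\vartheta$, and it vanishes at both ends. It follows that $|\bar v\dot\theta|\le4Y/h^2+B\vartheta\le a_{\rm lat}$, and that $|\tan\delta|=L|\bar v\dot\theta|/\bar v^2\le\tan\delta_{\max}$.
\end{proof}

\section{Problem Formulation}

A \emph{state} is a list of longitudinal positions and speeds at time $0$. A \emph{placement} puts each vehicle in a lane, aligned with the road. We make the following assumptions.
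\begin{enumerate}
\item A \emph{protocol} steers all vehicles, including those that are braking.
\item The protocol may impose upper bounds on the $\ddot x_i$, but none below $-b$. The bound $-b$ is an \emph{order to brake}. A vehicle at rest obeys any bound by staying at rest.
\item Within these bounds and \eqref{eq:long}, the longitudinal motion is chosen by an adversary, which we call the \emph{drivers}. In particular, any vehicle may brake hard at any time.
\item The protocol has a common clock and sees the traffic exactly, with delay $\rho$. During $[0,\rho]$ it imposes no bounds and the vehicles hold their lanes. Each vehicle knows its own motion while executing a swerve.
\end{enumerate}

\begin{definition}
A state is \emph{safe from a placement} if some protocol keeps all vehicles on the road and free of collisions forever, whatever the drivers do. It is \emph{safe} if it is safe from some placement.
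\end{definition}

\begin{definition}
In a longitudinal motion, $k+1$ vehicles form an \emph{$(r,T)$-crowd} if there is a closed time interval of length $T$ in which each two of them satisfy $|x_i-x_j|<r$ at some moment. The moment may depend on the pair.
\end{definition}

We divide the description of the safe states into five parts, treated in order in Section~\ref{sec:main}.

\textbf{Subproblem 1.} Find longitudinal motions for which no steering avoids a collision.

\textbf{Subproblem 2.} Find an online steering rule that handles all other motions, up to constant margins.

\textbf{Subproblem 3.} Turn these results into tests on states.

\textbf{Subproblem 4.} Enforce the sufficient test in moving traffic.

\textbf{Subproblem 5.} Remove the margins when the speeds are comparable.

\section{Characterizing the Safe States}\label{sec:main}

\subsection{Crowds That No Steering Can Resolve}

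Among $k+1$ vehicles, two always overlap laterally, and by \eqref{eq:nu} they need time to separate. Let
\begin{equation}
T_0=\frac{\omega-Y/k}{2\nu}>0 .
\end{equation}

\begin{theorem}\label{thm:crowd}
A longitudinal motion with an $(\ell,T_0)$-crowd leads to a collision under any steering that stays on the road, even if the motion is known in advance.
\end{theorem}
\begin{proof}
At the midpoint of the interval, two members of the crowd have $|y_i-y_j|\le Y/k$. Throughout the interval they then have $|y_i-y_j|\le Y/k+\nu T_0<\omega$. At some moment they also have $|x_i-x_j|<\ell$.
\end{proof}

\subsection{The Passing Rule}

The converse starts from the convention of passing on the left. Suppose that, within a short time, one vehicle passes a second, the second passes a third, and so on. Then their order is reversed, so every two of them meet. A chain of passes that needs $k+1$ lanes is therefore a crowd.

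The convention cannot be followed literally, for two reasons. A vehicle on the left may become slower than its neighbour while the two are side by side. We therefore rank vehicles by a label, which a vehicle inherits from faster vehicles on its right, and the main task is to keep labels close to true speeds. Also, a stopped bicycle cannot move sideways. We therefore fix its lane while it is still moving.

The constants are
\begin{align}
H&=2h+\rho, & r_0&=\ell+AH^2,\nonumber\\
M&=2\lfloor k^2/4\rfloor, & U&=MAh+2r_0/h,\nonumber\\
V&=(k-1)U+2MAh, & R&=9k^2Vh+6kz .
\label{eq:constants}
\end{align}
For particles $z=0$, so that $R=O(k^5(\ell+Ah^2))$. For bicycles,
\begin{equation}
u=v_0+V+BH,\qquad z=(u+a\rho)H+\frac{(u+a\rho)^2}{2b},
\end{equation}
and we use the following stopping condition.

\smallskip
\textbf{(S)} A vehicle whose speed is at most $u$ at some time travels at most a distance $z$ afterwards.
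\smallskip

Condition (S) holds if each vehicle is ordered to brake permanently no later than $\rho$ after its speed is first at most $u$. None of the constants depends on $N$ or on the speeds. We will use the bounds $H\le3h$, $r_0\le Vh/2$, $MAh\le V$ and $M\ge2$.

Let $t_n=nh$. Step $n$ of the rule uses the positions and speeds at time $t_n$, and its swerves begin at $t_n+\rho$. Put $J_n=[t_n+\rho,t_{n+1}+\rho]$ for $n\ge1$, and $J_0=[0,h+\rho]$.

Consider a pair with relative position $\Delta x$ and relative speed $\Delta v$. At step $n$, the pair \emph{may meet} at a time $t\in[t_n,t_n+H]$ if
\begin{equation}
|\Delta x(t_n)+(t-t_n)\Delta v(t_n)|<\ell+\tfrac12A(t-t_n)^2 .
\label{eq:maymeet}
\end{equation}
This test has three properties.
\begin{enumerate}
\item[(F1)] If $|\Delta x(t)|<\ell$, then the pair may meet at $t$.
\item[(F2)] If the pair may meet at $t$, then $|\Delta x(t)|<r_0$ and $|\Delta x(t_n)|<r_0+H|\Delta v(t_n)|$.
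\item[(F3)] If the pair may meet at $t\in J_{n+1}$ at step $n+1$, then it may also meet at $t$ at step $n$.
\end{enumerate}
The first two hold because the linear prediction in \eqref{eq:maymeet} has error at most $\frac12A(t-t_n)^2$. The third holds because the two predictions differ by at most
\[
\tfrac12Ah^2+Ah(t-t_{n+1})=\tfrac12A\bigl[(t-t_n)^2-(t-t_{n+1})^2\bigr].
\]

Let $c_i^n$ be the lane of vehicle $i$ at the start of $J_n$. The rule may declare a bicycle \emph{parked}, while particles are never parked. A vehicle is \emph{active} at step $n$ if it was not parked at an earlier step. Step $n$ of the \emph{passing rule} is as follows.
\begin{enumerate}
\item Let $E_n$ be the graph that joins two active vehicles if they may meet in $J_n$. The \emph{label} $w_i^n$ of an active vehicle $i$ is the largest $v_j(t_n)$ over all $j$ reachable from $i$ by a path in $E_n$ along which $c^n$ strictly decreases. This includes $j=i$.
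\item Each active vehicle receives the \emph{key} $(n,w_i^n,c_i^n,i)$, and keys are ordered lexicographically. An active bicycle with $w_i^n\le u$ is now parked. It records $p_i=x_i(t_n)$ and keeps its present key forever.
\item Let $G_n$ be the graph that joins two parked vehicles if $|p_i-p_j|<r_0+z$, and joins any other two vehicles if they may meet in $J_n\cup J_{n+1}$.
\item Let $c_i^{n+1}$ be the largest number of vertices on a path in $G_n$ that starts at $i$ and has decreasing keys. Vehicle $i$ swerves to that lane, unless it is already there.
\end{enumerate}

Parking does not affect a vehicle's speed, but by (S) a parked vehicle remains in $[p_i,p_i+z]$. We also use two direct consequences of the definitions. After each step, every parked vehicle has a smaller key than every unparked one. On each edge of $G_n$, the vehicle with the larger key gets the strictly larger value of $c^{n+1}$.

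\begin{definition}
A placement is \emph{prepared} if (i) any two vehicles that may meet in $J_0$ are in different lanes, with the left one at least as fast, and (ii) every bicycle with $v_i(0)<v_0+B\rho$ has $c_i^1=c_i^0$.
\end{definition}

In particular, every placement is prepared if no pair may meet in $J_0$ and no bicycle is slower than $v_0+B\rho$.

For an active vehicle, call $e_i^n=w_i^n-v_i(t_n)\ge0$ its \emph{excess}. In the next two lemmas the motion has no $(R,H)$-crowd, and for bicycles it satisfies (S).

\begin{lemma}\label{lem:lanes}
If every excess at step $n$ is at most $V$, then $c_i^{n+1}\le k$ for all $i$.
\end{lemma}
\begin{proof}
Otherwise $G_n$ has a path $i_0,\dots,i_k$ with decreasing keys. Let $\mu_p=0$ if $i_p$ is parked after step $n$, and $\mu_p=w_{i_p}^n$ if not. Then $\mu_0\ge\dots\ge\mu_k$. For $0\le s\le H$,
\[
|x_{i_p}(t_n+s)-x_{i_p}(t_n)-\mu_ps|\le\eta:=4Vh+z .
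\]
Indeed, the left side is at most $z$ for a parked vehicle, and at most $VH+\frac12AH^2\le4Vh$ for any other.

Let $g_p(s)=x_{i_p}(t_n+s)-x_{i_{p+1}}(t_n+s)$. On $[0,H]$, this function is within $2\eta$ of a nondecreasing one. Moreover, $|g_p(s)|<r_0+2z$ for some $s\in[0,H]$. This follows from (S) if both vehicles are parked, and from (F2) otherwise. Hence
\[
g_p(0)<\kappa,\qquad g_p(H)>-\kappa,\qquad \kappa:=r_0+2z+4\eta .
\]
Now $k\kappa\le k(16.5Vh+6z)\le R$. Summing along the path, for any $p<q$ the difference $x_{i_p}-x_{i_q}$ is less than $R$ at time $t_n$ and greater than $-R$ at time $t_n+H$. By continuity it lies in $(-R,R)$ at some time in this interval. So the vehicles of the path form an $(R,H)$-crowd, a contradiction.
\end{proof}

\begin{lemma}\label{lem:labels}
From a prepared placement, every excess at every step is at most $V$.
\end{lemma}
\begin{proof}
\emph{The excess grows slowly.} All excesses vanish at step $0$, by condition (i). Let $m\ge1$, and take a path in $E_m$ with decreasing lanes from $i$ to a vehicle $j$ with $v_j(t_m)=w_i^m$. Its vehicles were unparked after step $m-1$, so by (F3) its edges belong to $G_{m-1}$. The keys of step $m-1$ therefore decrease along it. Thus $v_j(t_{m-1})\le w_j^{m-1}\le w_i^{m-1}$, which gives
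\begin{equation}
e_i^m\le v_j(t_{m-1})-v_i(t_{m-1})+Ah\le e_i^{m-1}+Ah .
\label{eq:growth}
\end{equation}

Suppose that $n$ is the first step at which some vehicle $i$ has $e_i^n>V$. By \eqref{eq:growth}, $n>M$, and all excesses up to step $n$ are at most $V+Ah\le2V$. By Lemma~\ref{lem:lanes}, all lanes $c^m$ with $m\le n$ are at most $k$.

For each of the $M+1$ steps $m=n-M,\dots,n$, choose a path $P_m$ in $E_m$ with decreasing lanes from $i$ to a vehicle $j_m$ with $v_{j_m}(t_m)=w_i^m$. Each path has at most $k$ vertices. Let $S$ be the set of all vehicles on these paths.

\emph{The set $S$ is small.} A vehicle on $P_m$ is reachable from $i$ and reaches $j_m$, so its label equals $w_i^m$. The speeds on $P_m$ at time $t_m$ therefore differ by at most $2V$. By (F2), consecutive vehicles on $P_m$ are at that time within $r_0+2VH\le6.5Vh$ of each other. At time $t_n$, the distance from $i$ to any vehicle on $P_m$ is thus at most
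\begin{multline*}
6.5(k-1)Vh+2VMh+\tfrac12A(Mh)^2\\
\le\bigl(6.5(k-1)+2.5M\bigr)Vh<3k^2Vh,
\end{multline*}
where we used $k-1\le k^2/4$ and $M\le k^2/2$. So all distances within $S$ are less than $R$ at time $t_n$. Since there is no crowd, $|S|\le k$.

\emph{The speeds in $S$ have a gap.} By \eqref{eq:growth}, $e_i^m>V-MAh$ for each of these steps. Hence
\[
v_{j_m}(t_n)-v_i(t_n)>V-2MAh=(k-1)U .
\]
Sort $S$ by speed at time $t_n$. Between $i$ and the slowest of the $j_m$ there are at most $k-1$ gaps, so one of them exceeds $U$. This gap splits $S$ into a slow part containing $i$ and a fast part containing every $j_m$.

\emph{The gap cannot be crossed so often.} Each $P_m$ has an edge between the two parts, and there are at most $\lfloor k^2/4\rfloor=M/2$ such pairs of vehicles. Some pair therefore serves at three different steps, and in particular at steps $m$ and $m'\ge m+2$. By (F2), it has $|\Delta x|<r_0$ at some $t\in J_m$ and at some $t'\in J_{m'}$. Here $t'-t\ge h$, and both times are within $Mh$ of $t_n$. Throughout $[t,t']$, the fast vehicle exceeds the speed of the slow one by more than $U-MAh=2r_0/h$. So $\Delta x$ changes by more than $2r_0$, a contradiction.
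\end{proof}

\begin{theorem}\label{thm:rule}
Consider any longitudinal motion that satisfies \eqref{eq:long} and has no $(R,H)$-crowd. For bicycles, assume also (S). Then a prepared placement can be computed from the initial state. From every prepared placement, the passing rule uses only lanes $1,\dots,k$, requests only feasible swerves, and avoids all collisions.
\end{theorem}
\begin{proof}
\emph{Placement.} Run parts 2--4 of step $0$ with $w_i^0=v_i(0)$ and with all lane entries of the keys equal. The proof of Lemma~\ref{lem:lanes} shows that the resulting lanes are at most $k$. Take them as $c^0$.

Every edge of $E_0$ belongs to $G_0$. For two parked vehicles this follows from (F2), because $|\Delta v|\le u$ and $uH\le z$. So condition (i) holds. The true step $0$ then has the same labels, the same graph $G_0$, and the same order of keys on each edge. Hence $c^1=c^0$, and condition (ii) holds.

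\emph{Feasibility.} Now take any prepared placement. Lemmas~\ref{lem:lanes} and~\ref{lem:labels} show that all lanes are at most $k$, which settles the particle case.

A bicycle that is active at step $n\ge1$ had $w_i^{n-1}>u$, and so $v_i(t_{n-1})>u-V$. Its speed at $t_n+\rho$ exceeds $u-V-BH=v_0$, and Lemma~\ref{lem:swerve} applies. Condition (ii) covers step $0$. Finally, suppose that bicycle $i$ was parked at step $m$. All vehicles with smaller keys were parked by then. This set of vehicles, their keys, and the edges among them and $i$ never change afterwards. So $c_i^{n+1}=c_i^{m+1}$ for all $n\ge m$, and no later swerve is requested.

\emph{Safety.} Suppose that $|x_i-x_j|<\ell$ at some time in $J_n$. By (F1) or (S), the pair is an edge of $G_n$, and also of $G_{n-1}$ if $n\ge1$. Using condition (i) when $n=0$, we conclude that the lanes differ, say $c_i^n>c_j^n$. If $n\ge1$, then $i$ had the larger key after step $n-1$.

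We claim that $i$ has the larger key after step $n$. If $j$ was parked before step $n$, its key is unchanged, and the key of $i$ has not decreased. Otherwise $j$ is active, and so is $i$, since parked vehicles have the smallest keys. The pair is then an edge of $E_n$. Hence $w_i^n\ge w_j^n$, and a tie is broken by the lanes in favour of $i$.

It follows that $c_i^{n+1}>c_j^{n+1}$. All swerves share the profile $\sigma$, so throughout $J_n$ the difference $y_i-y_j$ is a convex combination of two numbers that are at least $\omega$. The pair does not collide.
\end{proof}

\subsection{From Motions to States}

We next determine from a state whether the drivers can form a crowd. A \emph{tube} is a pair of continuous functions $\lo\le\hi$. Fans are tubes, and so are single trajectories. Given $r>0$ and a time interval $J$, write
\begin{equation}
i\prec j\iff \hi_i(t)+r\le\lo_j(t)\ \text{ for all }t\in J .
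\label{eq:order}
\end{equation}
This is a strict partial order. An \emph{antichain} is a set of pairwise incomparable tubes, and it remains one if the tubes are enlarged. By continuity, two single trajectories are incomparable exactly when their distance is less than $r$ at some time in $J$.

\begin{definition}
A state is \emph{$(r,T)$-clear} if, for every closed interval $J\subset[0,\infty)$ of length $T$, no $k+1$ fans form an antichain.
\end{definition}

In an antichain of fans, a vehicle might seem to need a different motion for each vehicle that it meets. In fact one motion suffices. Let $x_i^\lambda$ follow $\hi_i$ until time $\lambda$, and then brake at rate $B$ until at rest. The drivers can produce this motion under every protocol.

\begin{lemma}\label{lem:select}
If a set of fans is an antichain for $r$ and $J$, then there are times $\lambda_i$ for which the trajectories $x_i^{\lambda_i}$ form an antichain.
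\end{lemma}
\begin{proof}
We replace the fans by trajectories one at a time, keeping an antichain. To replace fan $i$, let $\lambda$ range from $0$ to the stopping time of $\hi_i$. Then $x_i^\lambda$ varies continuously from $\lo_i$ to $\hi_i$. Let $C^-$ be the set of $\lambda$ with $x_i^\lambda\prec j$ for some other current tube $j$. Let $C^+$ be the set with $j\prec x_i^\lambda$ for some such $j$.

Both sets are closed. They are disjoint, since $j\prec x_i^\lambda\prec j'$ would imply $j\prec j'$. Because fan $i$ is incomparable with the other tubes, $C^+$ omits the first value of $\lambda$ and $C^-$ omits the last. An interval is not the union of two disjoint proper closed subsets. So some $\lambda$ lies in neither set, and we choose it.
\end{proof}

\begin{theorem}\label{thm:states}
For any number of particles or bicycles at any speeds,
\[
(R,H)\text{-clear}\ \Longrightarrow\ \text{safe}\ \Longrightarrow\ (\ell,T_0)\text{-clear}.
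\]
An $(R,H)$-clear state is safe from every prepared placement. Both conditions can be tested with a number of arithmetic operations and square roots that is polynomial in $N$, uniformly in $k$.
\end{theorem}
\begin{proof}
Suppose that the state is $(R,H)$-clear, and order every vehicle to brake from time $\rho$ onward. Each vehicle stays in its fan, so no $(R,H)$-crowd occurs. Condition (S) also holds, and Theorem~\ref{thm:rule} applies.

Suppose that the state is not $(\ell,T_0)$-clear. By Lemma~\ref{lem:select}, the drivers can form an $(\ell,T_0)$-crowd under every protocol. Theorem~\ref{thm:crowd} shows that the state is not safe.

The boundaries of a fan consist of at most three quadratic pieces. For each pair, the inequality in \eqref{eq:order} therefore holds on a bounded number of intervals, whose endpoints solve quadratic equations. As $J$ slides, the order changes $O(N^2)$ times. The largest antichain of each order is found by one bipartite matching \cite{fulkerson}.
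\end{proof}

The theorem also gives a Helly-type statement that does not mention fans. Its tolerance is linear in the largest initial speed $v_{\max}$, whereas braking distances are quadratic.

\begin{corollary}\label{cor:helly}
Suppose that every set of $k+1$ vehicles, alone on the road, remains safe when their initial positions are shifted by any amounts up to $R+(v_{\max}+a\rho)H$. Then the whole state is safe.
\end{corollary}
\begin{proof}
If the state is not safe, then it is not $(R,H)$-clear. By Lemma~\ref{lem:select}, some $k+1$ motions $x_i^{\lambda_i}$ form an $(R,H)$-crowd. At the start of its interval, they are all within $R+(v_{\max}+a\rho)H$ of one of them. Shift them so that they coincide at that time. By Theorem~\ref{thm:crowd}, the shifted set is not safe.
\end{proof}

The number $k+1$ cannot be lowered, since any $k$ vehicles are safe in separate lanes.

\subsection{Universal Safety in Moving Traffic}

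The proof of Theorem~\ref{thm:states} stops every vehicle. As in RSS, it is enough to brake the vehicles that are in danger, and only while the danger lasts.

The \emph{tube at time $t$} of a vehicle is its actual trajectory up to $t$, continued by the fan of its state at $t$. A set of $k+1$ vehicles is \emph{dangerous at time $t$} if these tubes form an antichain for $r=R$ and some interval $J\subset[0,\infty)$ of length $H$ that ends no earlier than $t$.

The \emph{supervisor} orders a vehicle to brake at time $t+\rho$ if it belongs to a dangerous set at time $t$. A bicycle whose speed is at most $u$ at time $t$ is also ordered to brake permanently from $t+\rho$. No other bounds are imposed.

\begin{theorem}\label{thm:supervisor}
From an $(R,H)$-clear state and a prepared placement, the supervisor and the passing rule prevent all collisions for all time, whatever the drivers do.
\end{theorem}
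\begin{proof}
For bicycles, (S) holds by construction. By Theorem~\ref{thm:rule}, it remains to exclude an $(R,H)$-crowd. Suppose that a set $S$ forms one in an interval $J$ that ends at time $t^*$.

Consider the times $t\in[0,t^*]$ at which the tubes of $S$ do not form an antichain for $J$. These times form a closed set, because the tubes depend continuously on $t$. The set contains $0$ but not $t^*$. Let $t'$ be its largest element.

Then $S$ is dangerous throughout $(t',t^*]$, so its members brake throughout $(t'+\rho,t^*]$. Their trajectories on $J$ therefore lie in their tubes at time $t'$. Since the trajectories form an antichain, so do those tubes. This contradicts the choice of $t'$.
\end{proof}

\subsection{An Exact Criterion for Comparable Speeds}

When speeds are comparable, fans that meet at all still meet once every vehicle has stopped. The margins then disappear. Say that a state \emph{has room} if every two fans are comparable for $r=\ell$ and $J=J_0$, and no bicycle is slower than $v_0+B\rho$.

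\begin{theorem}\label{thm:exact}
(a) If no $k+1$ vehicles pairwise violate the RSS distance, then the state is safe. If it also has room, then it is safe from every placement.

(b) Suppose that $v_i\le\sqrt{B/b}\;v_j$ for all $i,j$. If some $k+1$ vehicles pairwise violate the RSS distance, then the state is not safe from any placement.
\end{theorem}
\begin{proof}
(a) The function $\lo_j-\hi_i$ is concave until $\lo_j$ comes to rest, and nonincreasing afterwards. Its minimum is therefore its initial or its final value. So for $r=\ell$ and $J=[0,\infty)$, we have $i\prec j$ exactly when $x_j-x_i\ge\ell+d(v_i,v_j)$.

Dilworth's theorem \cite{dilworth} states that a finite partial order with no antichain of size $k+1$ is a union of $k$ chains. Give each chain its own lane, and order all vehicles to brake from time $\rho$. Vehicles in the same lane then stay at least $\ell$ apart. If the state has room, the vehicles can reach these lanes from any placement by one swerve during $J_0$, in which no two come closer than $\ell$.

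(b) Take a violating pair with $x_i\le x_j$. The speed condition gives $v_j^2/(2B)\le v_i^2/(2b)$, so the bracket in \eqref{eq:rss} is nonnegative. The violation thus says that $\hi_i(\infty)+\ell>\lo_j(\infty)$. Also,
\[
\lo_i(\infty)=x_i+\frac{v_i^2}{2B}\le x_j+\frac{v_j^2}{2b}\le\hi_j(\infty).
\]
For $r=\ell$, the two fans are therefore incomparable on any interval after all fans have come to rest. The state is not $(\ell,T_0)$-clear, and Theorem~\ref{thm:states} applies.
\end{proof}

At comparable speeds, then, no amount of weaving can rescue vehicles that cannot be divided into $k$ lines which each obey RSS.

\section{Validation and Results}

\subsection{Necessity of the Hypotheses}

We first check that the window, the distance margin and the stopping condition in Theorem~\ref{thm:rule} are all needed. A steering rule is \emph{online} if it does not know the future motion. It may choose the placement.

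\begin{theorem}
Let $k=2$. No online steering rule avoids collisions for all motions in any one of the following classes:
\begin{enumerate}
\item[(a)] motions with no $(r,0)$-crowd, for any fixed $r$;
\item[(b)] motions with no $(\ell,T)$-crowd for any $T$;
\item[(c)] motions of bicycles with no $(r,T)$-crowd, for any fixed $r\ge\ell$ and $T$, if stopped vehicles may restart.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The trajectories $vt$, $2vt$ and $3vt-vT_0$ cross in pairs at times $0$, $T_0/2$ and $T_0$, so Theorem~\ref{thm:crowd} applies. At every instant two of them are at least $vT_0/2$ apart, which exceeds $r$ for large $v$.

For the other parts, note that $Y<2\omega$. While two vehicles have $|x_i-x_j|<\ell$ without colliding, one must stay in the right band $[0,Y-\omega]$ and the other in the left band $[\omega,Y]$. The bands are disjoint, and each is narrower than $\omega$.

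(b) Two pairs travel far apart, each pair abreast. The drivers move the right vehicle of the rear pair $0.9\ell$ ahead of its partner, and the right vehicle of the front pair $0.9\ell$ behind its partner. They then bring the pairs together until these two vehicles are $0.9\ell$ apart, which is a collision. Only three pairs are ever closer than $\ell$, and they do not form a triangle.

(c) Two pairs stand $3r$ apart, each pair abreast. The left vehicle of the front pair drives away, and later the right vehicle of the rear pair follows it at a distance greater than $r$. The two remaining bicycles are fixed in opposite bands. Much later, a fifth vehicle arrives at speed $v$. It must move laterally by at least $2\omega-Y$ in time $3r/v$, which contradicts \eqref{eq:nu} for large $v$. No $(r,T)$-crowd occurs.
\end{proof}

\subsection{Examples}

\emph{Comparable speeds.} Take $a=b=2$ m/s$^2$, $B=8$ m/s$^2$, $\rho=0.1$ s, $Y=3.7$ m, $L=2.56$ m and $\delta_{\max}=\pi/6$, as in \cite{dsc}. Take $a_{\rm lat}=4$ m/s$^2$, the larger of the two lateral limits used there. Then $h=2.4$ s, $v_0=29.2$ m/s and $\tan\theta_{\max}=0.158$ satisfy \eqref{eq:v0}. The chassis of \cite{dsc} fits in an envelope with $\ell=5$ m and $\omega=3$ m, so $k=2$.

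Let all bicycles travel at 30 m/s. The state has room if consecutive longitudinal positions differ by at least 24.73 m. By Theorem~\ref{thm:exact}, such a state is safe from a given placement exactly when every two consecutive spacings add up to at least $\ell+d(30,30)=179.77$ m.

For these parameters, \eqref{eq:constants} gives $R\approx30$ km for particles. For bicycles $R$ is larger still, and $u$ exceeds road speeds. On real roads, Theorem~\ref{thm:exact} and the necessary condition of Theorem~\ref{thm:states} are therefore the usable tests.

\emph{Very different speeds.} The speed condition in Theorem~\ref{thm:exact}(b) cannot be removed. Let $v_m=Q^m$ and $x_m=-v_m^2/(4B)$ for $m=1,\dots,N$, where $Q$ is large. Every pair violates the RSS distance.

Vehicle $m$ stops within time $O(v_m)$, at a position between $v_m^2/(4B)$ and $O(v_m^2)$. For large $Q$, these final intervals are more than $R$ apart. The fan of vehicle $m$ needs time $\Omega(v_m)$ to reach $-v_m^2/(8B)$, and until then it is more than $R$ behind all slower fans. By that time the slower fans have been at rest for longer than $H$.

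So in every triple and every window, either the fastest vehicle is comparable with the others, or the two slower ones are comparable. By Theorem~\ref{thm:states}, this state is safe on two lanes for every $N$, although lane keeping under RSS would need $N$ lanes.

\section{Conclusions}

For cooperatively steered vehicles on a straight road of $k$ lanes, safety is governed by groups of $k+1$ vehicles, up to margins that depend on neither speed nor traffic volume. A form of passing on the left attains this bound from suitable initial lanes. When speeds lie within a factor $\sqrt{B/b}$, the criterion is exact and uses only the RSS distance.

The main open problem is to find the smallest valid $R$. It would also be useful to let stopped bicycles restart under the control of the protocol, and to allow for measurement errors. The positive results use the lateral dynamics only through the swerve of Lemma~\ref{lem:swerve}, so a corresponding lemma for tyre models or curved roads is the natural next step.

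\end{document}
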